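# Small Effective Dimension Implies Sparsity: De-Biased Machine Learning without Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

**Summary.** Chernozhukov, Newey and Singh measure the difficulty of an $\ell_1$-regularized problem by its effective dimension $s$, which is defined without reference to sparsity or eigenvalues. We ask what structure a small effective dimension forces. For every dictionary of size $p$, we find $O((1+s)\log p)$ terms such that, after they are partialled out, every coefficient vector in the restricted set of the Dantzig selector has small weighted $\ell_1$ norm. The logarithm is necessary. We use this structure to build a de-biased estimator of a linear functional that is approximately Gaussian when $(1+s)\log^{3/2}(pn)=o(\sqrt n)$ for either the regression or the Riesz representer. The other coefficient vector needs no sparsity and no $\ell_1$ bound. The Gram matrix may be singular, and the linear model may be misspecified.

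**Keywords:** effective dimension, Dantzig selector, Lewis weights, Riesz representer, Gaussian approximation.

## 1. Introduction

Treatment effects, policy effects and regression coefficients are often defined as linear functionals of a projection on a large dictionary. De-biased machine learning (DML) estimates such a functional with a bias equal to the inner product of two errors, one for the projection and one for the Riesz representer. Inference rests on showing that this inner product is small.

Chernozhukov, Newey and Singh (2022), henceforth CNS, do so through the *effective dimension*. This is the squared prediction radius, in units of the noise level, of the set in which the error of the generalized Dantzig selector (GDS) lies. CNS obtain Gaussian inference when both coefficient vectors have bounded $\ell_1$ norm and one has effective dimension well below $\sqrt n$. They show that approximate sparsity and a cone invertibility condition make the effective dimension small. They also observe that it can be small in collinear designs where such conditions fail.

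We ask the converse question. *If the effective dimension is small, and nothing is assumed about the design, must something be low dimensional?* A set of small radius need not be close to any low-dimensional subspace, so the definition gives no such guarantee. We show that the answer is yes, and that it has statistical consequences. The contributions and limitations are as follows.

1. For every Gram matrix, effective dimension $s$ implies approximate sparsity after partialling out $O((1+s)\log p)$ terms. One set of terms serves the whole restricted set, and it is found by convex programming.
2. In particular, a combination of $O((1+s)\log p)$ terms approximates the target as accurately as the fast rate of the GDS. The logarithm cannot be removed.
3. The fast rate of the GDS holds in the population prediction norm with no bound on the $\ell_1$ norm of the target.
4. A single estimator is approximately Gaussian when either nuisance parameter has small effective dimension. The growth condition is that of CNS, but their bounded $\ell_1$ norms are not needed. We use no eigenvalue condition and no correct specification.
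5. Items 3 and 4 require equivalence of moments on the span of the dictionary. This excludes fine spline bases, and we do not treat shrinking kernel bandwidths. Item 4 also caps the $\ell_1$ norm of the structured coefficient vector at $2^n$, to keep a grid finite.
6. Our bias bound exceeds the minimax benchmark for well-conditioned sparse models by a factor $\sqrt{\log p}$. We do not know whether this factor is necessary.

Section 2 gives an overview. Section 3 contains the structure theorem, which is deterministic. Section 4 develops estimation and inference. Appendix A discusses related work, Appendix B collects the results we cite, and the remaining appendices contain the proofs.

## 2. Overview of target functionals, effective dimension, and inference

### 2.1. Target functionals

Let $W$ have law $P$ and contain an outcome $Y$ and regressors $X$. Write $\|f\|_{P,q}$ for the $L^q(P)$ norm, and $\|f\|$ and $\langle f,g\rangle$ for the norm and inner product of $L^2(P)$. Let $b=(b_j)_{j=1}^p$ be a dictionary of functions of $X$ with $0<\|b_j\|\le1$. Its span is $\Gamma_b$ and its Gram matrix is $G=\mathrm Ebb'$.

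Let $m(W,f)$ be linear in $f$. Let $\beta_0$ and $\rho_0$ be solutions of minimal $\ell_1$ norm to
$$G\beta=\mathrm EYb(X),\qquad G\rho=\mathrm Em(W,b).$$
Then $\gamma_0=b'\beta_0$ is the projection of $Y$ on $\Gamma_b$, and $\alpha_0=b'\rho_0$ is the Riesz representer. The target is $\theta_0=\mathrm Em(W,\gamma_0)$. We do not assume that $\gamma_0=\mathrm E[Y|X]$. For all $\gamma,\alpha\in\Gamma_b$,
$$\mathrm E[m(W,\gamma)+\alpha(X)(Y-\gamma(X))]-\theta_0=-\langle\gamma-\gamma_0,\alpha-\alpha_0\rangle.\tag{2.1}$$

We treat the two nuisance problems together and call them *sides*:

- on the regression side, $\mu(W,f)=Yf(X)$ and $t_0=\beta_0$;
- on the representer side, $\mu(W,f)=m(W,f)$ and $t_0=\rho_0$.

On either side, $h_0=b't_0$ satisfies $\mathrm E\mu(W,f)=\langle h_0,f\rangle$ for $f\in\Gamma_b$.

### 2.2. Effective dimension

Write $\|\delta\|_G^2=\delta'G\delta$. At noise level $\nu>0$, the restricted set and the effective dimension of CNS are
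$$S(t_0,\nu)=\{\delta:\|G\delta\|_\infty\le\nu,\ \|t_0+\delta\|_1\le\|t_0\|_1\},\qquad s(t_0;\nu)=\max_{\delta\in S(t_0,\nu)}\frac{\|\delta\|_G^2}{\nu^2}.$$
By convexity, $s(t_0;a\nu)\le s(t_0;\nu)\le a^2s(t_0;a\nu)$ for $a\ge1$. Constant factors in $\nu$ therefore change the effective dimension by constant factors only.

### 2.3. The case of nearly collinear pairs

When one nuisance parameter is unstructured, the usual way to control (2.1) is the inequality
$$|\langle b'\delta,v\rangle|\le\|\delta\|_1\max_j|\langle b_j,v\rangle|.$$
One bounds the $\ell_1$ error $\|\delta\|_1$ on the sparse side, and balances the error $v$ of the other side against the dictionary. A small effective dimension is not enough for this argument.

**Example 1 (Nearly collinear pairs).** Let $k\nu\le1$ and $\varphi=\sqrt k\,\nu$. Take independent standard normal variables $Z_j,U_j$, and put
$$b_{j\pm}=(Z_j\pm\varphi U_j)/2,\qquad j=1,\dots,k.$$
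Add any number of further independent standard normal regressors. Let $t_0$ equal $k^{-1/2}$ on the $2k$ paired terms and zero elsewhere. Then $k\le s(t_0;\nu)\le17k$; see Appendix C.

The vector with entries $\delta_{j\pm}=\pm k^{-1/2}$ belongs to $S(t_0,\nu)$ and has $\|\delta\|_1=2\sqrt k$. The unit-norm function $v=k^{-1/2}\sum_jU_j$ is balanced against every dictionary term at level $\nu/2$. Yet $\langle b'\delta,v\rangle=\sqrt k\,\nu=\|b'\delta\|$, so balancing the dictionary has gained nothing.

Now partial out the $k$ terms $b_{j+}$. The residual of each $b_{j-}$ has norm at most $\varphi$. In terms of the normalized residuals, the $\ell_1$ norm of this error falls from order $\sqrt k$ to order $k\nu$. Balancing those residuals as well would give a bias of order $k\nu^2$.

### 2.4. Informal preview of the results

The repair in Example 1 is available in every design. Let $\bar s=1+s(t_0;\nu)$. Theorem 1 produces a new dictionary of unit-norm functions in which every element of the restricted set has $\ell_1$ norm $O(\bar s\nu\sqrt{\log p})$. Theorem 3 shows that such a dictionary can be learned from data, although $G$ and $t_0$ are unknown.

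Theorem 4 balances the other side against the new dictionary at level $\nu\asymp\sqrt{\log(pn)/n}$. The balance holds in the population, and the estimate stays in $\Gamma_b$. The latter matters because (2.1) can fail outside $\Gamma_b$ under misspecification. Together these results bound the bias by a multiple of $\bar s\log^{3/2}(pn)/n$.

## 3. Structure of parameters with small effective dimension

### 3.1. Selecting the terms to partial out

We will apply the theory to both population and sample Gram matrices, so we use a slightly more general definition.

**Definition 1 (Region).** For a positive semidefinite $p\times p$ matrix $G$, a center $t_\circ$, a budget $\tau\ge\|t_\circ\|_1$ and $\nu>0$, let
$$R=R(G,t_\circ,\tau,\nu)=\{t:\|t\|_1\le\tau,\ \|G(t-t_\circ)\|_\infty\le\nu\},\qquad s(R)=\max_{t\in R}\frac{\|t-t_\circ\|_G^2}{\nu^2}.$$

With $t_\circ=t_0$ and $\tau=\|t_0\|_1$ we recover $R=t_0+S(t_0,\nu)$ and $s(R)=s(t_0;\nu)$.

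Choose $x_1,\dots,x_p\in\mathbb R^p$ with $x_j'x_k=G_{jk}$. For $J\subset\{1,\dots,p\}$, let $d_j(J)$ be the distance from $x_j$ to $\operatorname{span}\{x_k:k\in J\}$. This is the norm of the $j$th term after partialling out the terms in $J$.

It is convenient to work with nonnegative coefficients. Define $z_j=(x_j',1)'$ and $z_{p+j}=(-x_j',1)'$. For $w\in\mathbb R^{2p}$ put $t(w)_j=w_j-w_{p+j}$, and let
$$\mathcal R=\Big\{w\ge0:\ \sum_iw_i\le\tau,\ \|G(t(w)-t_\circ)\|_\infty\le\nu\Big\}.$$

**Definition 2 (Selection rule).** Let $\epsilon=\nu/\sqrt{\log(2p)}$. Take a saddle point $(Q,\bar w)$ of the convex-concave problem
$$\min_{Q\succ0}\ \max_{w\in\mathcal R}\ F(Q,w),\qquad F(Q,w)=\tfrac12\operatorname{tr}Q^2-\log\det Q+\frac1\epsilon\sum_{i=1}^{2p}w_i\|Qz_i\|_2.\tag{3.1}$$
Put $a_i=\|Qz_i\|_2$ and $\omega_i=\bar w_i/(\epsilon a_i)$. Apply the sparsification algorithm (P1) of Appendix B to the vectors $\sqrt{\omega_i}\,Qz_i$. Let $J(R)$ contain those $j$ for which index $j$ or $p+j$ receives positive weight.

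### 3.2. Main structural result

**Theorem 1 (Effective dimension implies sparsity after partialling out).** *Suppose $\max_jG_{jj}\le2$. Let $R$ be any region and $\bar s=1+s(R)$. The selection rule is well defined, and for an absolute constant $C$ the set $J=J(R)$ obeys*
$$|J|\le C\bar s\log(2p),\qquad\max_{t\in R}\sum_{j=1}^p|t_j|\,d_j(J)\le C\bar s\,\nu\sqrt{\log(2p)}.$$

Neither bound involves the budget $\tau$ or any eigenvalue of $G$.

The proof associates with (3.1) a number $\mathsf D=\operatorname{tr}(I-Q^2)$ that controls both left-hand sides. It then runs a diffusion on nonnegative coefficients, started at $\bar w$. The diffusion moves a mean squared distance of at least $\epsilon^2\mathsf D/2$, but violates the constraints of $R$ by only $O(\nu)$. Since $R$ has small radius, $\mathsf D$ must be small.

**Corollary 1 (Sparse approximation and a new dictionary).** *Let $G=\mathrm Ebb'$, let $t_0$ and $\nu$ be arbitrary, and put $\bar s=1+s(t_0;\nu)$. For an absolute constant $C$:*

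*(i) Some $t^*$ with at most $C\bar s\log(2p)$ nonzero entries obeys $\|t^*-t_0\|_G^2\le\bar s\nu^2$.*

*(ii) There are at most $p$ unit-norm functions $f_l\in\Gamma_b$ such that, for every $\delta\in S(t_0,\nu)$,*
$$b'\delta=\sum_lc_lf_l\quad\text{with}\quad\sum_l|c_l|\le C\bar s\,\nu\sqrt{\log(2p)}.$$

Part (i) is a converse to the bound of CNS for approximately sparse models. No dictionary, however collinear, gives a small effective dimension to a function that lacks a sparse approximation.

**Lemma 1 (The logarithm is necessary).** *Let $k,d\ge1$ be integers and $p=k5^d$. There are a Gram matrix with unit diagonal, a minimal $\ell_1$-norm coefficient vector $t_0$ and a number $c_0>0$ with the following properties. First, $s(t_0;\nu)\le4k$ for every $\nu>0$. Second, whenever $|J|<k\log_5(p/k)$,*
$$\sum_j|t_{0j}|\,d_j(J)\ \ge\ \min_{\operatorname{supp}(t^*)\subset J}\|t^*-t_0\|_G\ \ge\ c_0.$$

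Taking $p\ge k^2$ and $\nu$ small shows that the order $\bar s\log p$ in Theorem 1 and Corollary 1(i) cannot be improved.

## 4. Estimation and inference under small effective dimension

### 4.1. Conditions

We observe i.i.d. copies of $W$, split into training blocks $I_1,I_2,I_3$ of size $n\ge2$ and an evaluation block $I_4$ of size $N\ge n$. Write $\mathbb E_I$ for the average over $I$, and $\|f\|_I^2=\mathbb E_If^2$. For a tuning constant $K\ge1$, set
$$\ell=\log(2pn),\qquad\eta=\sqrt{\ell/n},\qquad\lambda=K\eta.$$

**M.** *There are constants $\kappa\ge1$ and $\chi\ge0$ such that $\ell^{1+4\chi}\le n$ and, for all $f\in\Gamma_b$ and $q\ge2$,*
$$\|f\|_{P,q}\vee\|m(W,f)\|_{P,q}\le\kappa q^\chi\|f\|,\qquad\|Y\|_{P,q}\le\kappa q^\chi.$$

The moment bounds concern only the span, so they place no restriction on collinearity. They imply that the representer exists and that $\|h_0\|\le\kappa2^\chi$ on both sides.

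The bound on $\|f\|_{P,q}$ holds for Gaussian regressors with any covariance matrix. It also holds for polynomials of bounded degree in a log-concave vector (Carbery and Wright, 2001). Interacting either dictionary with a binary treatment gives both bounds on $f$ for the average treatment effect, under strict overlap. A functional whose scale diverges at a known rate is covered if M holds after rescaling.

The next condition is used only to keep the variance away from zero.

**V.** *For each $f\in\Gamma_b$, $m(W,f)$ is a function of $X$. Moreover, $\operatorname{Var}(Y|X)\ge1/\kappa$ and $\max_j|\mathrm Em(W,b_j)|\ge1/\kappa$.*

For the average treatment effect, the last requirement holds if the treatment indicator is in the dictionary.

### 4.2. Estimators

**Definition 3 (Pilots and test functions).** Let $\hat G=\mathbb E_{I_1}bb'$. Carry out steps 1–3 on each side, and then step 4.

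1. Compute the GDS estimate
$$\tilde t\in\arg\min\{\|t\|_1:\|\hat Gt-\mathbb E_{I_1}\mu(W,b)\|_\infty\le\lambda\},$$
with $\tilde t=0$ if the program is infeasible.
2. For $k=0,\dots,2n$, let
$$R_k=R(\hat G,\ \tilde t,\ \|\tilde t\|_1+2^k\lambda,\ 2\lambda),\qquad J_k=J(R_k).$$
Apply Gram–Schmidt to $(b_j)_{j\in J_k}$ in the inner product of $I_1$, skipping zero residuals, to obtain functions $\phi_l$. Record these and the $p$ residuals $b_j-\sum_l\mathbb E_{I_1}[b_j\phi_l]\phi_l$.
3. Define the pilot $\tilde h=b'\tilde t$ if $\|b'\tilde t\|_{I_2}\le K$, and $\tilde h=0$ otherwise.
4. Let $\mathcal F$ consist of the functions $\pm g/\|g\|_{I_2}$, where $g$ ranges over $b_1,\dots,b_p$ and all functions recorded on either side. Omit those with $\|g\|_{I_2}=0$.

The grid in step 2 is needed because $\|t_0\|_1$ is unknown. Note that $|\mathcal F|\le26pn$. Define the $\ell_1$ norm in the new dictionary, and the imbalance, by
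$$\|g\|_{\mathcal F}=\min\Big\{\sum_{f\in\mathcal F}|c_f|:g=\sum_{f\in\mathcal F}c_ff\text{ a.s.}\Big\},\qquad\|g\|_{\mathcal F}^*=\max_{f\in\mathcal F}|\langle f,g\rangle|.$$

**Definition 4 (Calibration).** On each side, label the observations in $I_3$ by $i=1,\dots,n$. Start from $w_1(f)=1/(n|\mathcal F|)$ for $f\in\mathcal F$, and iterate
$$\begin{aligned}
T_i&=1+\sum_fw_i(f),\qquad h_i=\tilde h+\frac1{\lambda T_i}\sum_fw_i(f)f,\\
x_i(f)&=\eta\{\mu(W_i,f)-h_i(X_i)f(X_i)-\lambda\},\\
w_{i+1}(f)&=w_i(f)\{1+x_i(f)+x_i(f)^2/2\}.
\end{aligned}$$
Return $\hat h=n^{-1}\sum_{i=1}^nh_i$. Denote the two outputs by $\hat\gamma$ and $\hat\alpha$.

**Definition 5 (DML estimator).** With $\hat\psi(W)=m(W,\hat\gamma)+\hat\alpha(X)(Y-\hat\gamma(X))$, let
$$\hat\theta=\mathbb E_{I_4}\hat\psi,\qquad\hat\sigma^2=\mathbb E_{I_4}(\hat\psi-\hat\theta)^2.$$

Below we assume $K\ge K_0$, where $K_0$ is a sufficiently large constant depending only on $(\kappa,\chi)$. The constants $c,C>0$ depend only on $(\kappa,\chi,K)$.

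### 4.3. Properties of DML: Main result

**Theorem 2 (Gaussian inference from one effective dimension).** *Suppose M holds. Let $t_0$ be either $\beta_0$ or $\rho_0$, with $\|t_0\|_1\le2^n$, and put*
$$\bar s=1+s(t_0;4\lambda),\qquad\Delta=\frac{\sqrt N\,\bar s\,\ell^{3/2}}n.$$

*(i) If $\bar s\ell^{3/2}\le c\sqrt n$, then for all $x\ge1$,*
$$\mathrm P\big(\sqrt N|\hat\theta-\theta_0|>x(1+\Delta)\big)\le Cx^{-1/2}+C/n.$$

*(ii) If V holds, then with $\Phi$ the standard normal distribution function,*
$$\sup_{z\in\mathbb R}\big|\mathrm P\big(\sqrt N(\hat\theta-\theta_0)/\hat\sigma\le z\big)-\Phi(z)\big|\le C\Delta^{1/3}.$$

*(iii) If $\Delta\to0$ and the pilot on the other side is consistent in $L^2(P)$, then*
$$\sqrt N(\hat\theta-\theta_0)=\sqrt N\,\mathbb E_{I_4}\big[m(W,\gamma_0)+\alpha_0(X)(Y-\gamma_0(X))-\theta_0\big]+o_P(1).$$

The estimator does not need to know which side has small effective dimension. Parts (i) and (ii) allow the other nuisance function to be impossible to estimate consistently. Since the bounds are non-asymptotic, the usual Wald intervals are uniformly asymptotically valid over classes of laws that obey M and V and on which $\Delta\to0$ uniformly.

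**Remark 1 (Comparison with CNS).** For $N\asymp n$, the condition $\Delta\to0$ reads $\bar s\log^{3/2}(pn)=o(\sqrt n)$. This is the growth condition of CNS, who assume in addition that both coefficient vectors have bounded $\ell_1$ norm. Under that assumption their slow rate makes the other pilot consistent, and part (iii) recovers their efficient influence function. The theorem also permits $n/N\to0$, so the training blocks can be a vanishing fraction of the data.

**Remark 2 (Sharpness of conditions).** Consider Gaussian designs with eigenvalues bounded above and away from zero, and $k$-sparse regressions, so that $s(\beta_0;\nu)\lesssim k$. For a single coefficient, Cai and Guo (2017) show that honest intervals have minimax expected length of order $n^{-1/2}+k\log p/n$, when $k\le c\min(p^a,n/\log p)$ for some $a<1/2$. For $N\asymp n$ and $p\ge n$, our rate matches this benchmark up to a factor $\sqrt{\log p}$ in the second term.

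### 4.4. Properties of the GDS and of calibration

Theorem 2 follows from the next two results.

**Theorem 3 (GDS without an $\ell_1$ bound).** *Suppose M holds. Fix a side, let $s=s(t_0;4\lambda)$ and $\bar s=1+s$, and suppose $\bar s\ell^{3/2}\le c\sqrt n$. With probability at least $1-C/n$:*

*(i) On this side, $\tilde h=b'\tilde t$ and $\|\tilde h-h_0\|^2\le16s\lambda^2$.*

*(ii) Both pilots have norm at most $2K$, every $f\in\mathcal F$ has $\|f\|\le2$, and $\max_j\|b_j\|_{\mathcal F}\le2$.*

*(iii) If $\|t_0\|_1\le2^n$, then on this side $\|\tilde h-h_0\|_{\mathcal F}\le C\bar s\lambda\sqrt\ell$.*

In the corresponding bound of CNS, the noise level is proportional to a bound on $\|t_0\|_1$. Part (i) removes that factor.

**Theorem 4 (Population balance).** *Suppose M holds and $\lambda\le1$. Fix a side, a pilot $\tilde h\in\Gamma_b$, and a nonempty set $\mathcal F=-\mathcal F\subset\Gamma_b$ of at most $26pn$ functions with norm at most 2. With $r=\|\tilde h-h_0\|$,*
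$$\mathrm E\|\hat h-h_0\|^2\le2r^2+\frac4n,\qquad\mathrm E\|\hat h-\tilde h\|_{\mathcal F}\le\frac{r^2+2/n}\lambda,\qquad\mathrm E\|\hat h-h_0\|_{\mathcal F}^*\le C\lambda(1+r^2).$$

Calibration balances any pilot of bounded norm, and it barely moves a good one. It can therefore be applied to both sides without knowing which is which.

## Appendix A. Related work

### A.1. Regularization with collinear dictionaries

The Dantzig selector is due to Candès and Tao (2007). Most of its theory, like that of the Lasso, proceeds from sparsity and a design condition to a rate (Bickel, Ritov and Tsybakov, 2009). Converse statements are known for thresholding in a basis (Kerkyacharian and Picard, 2000). Theorem 1 is a converse for arbitrary dictionaries, stated in terms of the effective dimension of CNS.

The distances $d_j(J)$ were used by Dalalyan, Hebiri and Lederer (2017) to sharpen Lasso bounds for a given $J$. We show that a good $J$ must exist. Enlarging the dictionary to obtain a small $\ell_1$ representation is the idea of feature adaptation in Kelner, Koehler, Meka and Rohatgi (2023). Their main prediction results assume a known covariance matrix with few outlying eigenvalues.

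The weights defined by (3.1) are a regularized form of the $\ell_1$ weights of Lewis (1978); see also Cohen and Peng (2015). The diffusion is inspired by the constrained walk of Lovett and Meka (2015). Its covariance has the ridge form that appears in Harshaw, Sävje, Spielman and Zhang (2024).

### A.2. De-biased estimation with one unstructured nuisance parameter

Javanmard and Montanari (2014) and Athey, Imbens and Wager (2018) allow an unstructured representer when the regression is sparse and correctly specified. Bradic, Fan and Zhu (2022) allow a dense regression in Gaussian designs with a sparse precision row. Bradic, Chernozhukov, Newey and Zhu (2019) develop minimax theory under approximate sparsity.

The closest result to Theorem 2 is the double calibration of Liu, Wang and Wang (2023). It adapts to whichever nuisance function is sparse and lets the other be arbitrary, but the sparse one must be a correctly specified generalized linear model. To our knowledge, the results in this literature rely on eigenvalue or compatibility conditions, or assume an $\ell_1$ rate directly. In well-conditioned sparse models they need only $k\log p=o(\sqrt n)$, which is slightly weaker than our growth condition.

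For misspecified projections, Bühlmann and van de Geer (2015) and Liang and Tan (2025) impose sparsity on the precision matrix as well. Hirshberg and Wager (2021) balance a given convex class for a conditional mean. Gu, Yin, Cai and Fan (2026) improve on the product of rates for given learner classes of unequal difficulty. In our problem, the main task is to show that a class of low complexity exists and to learn it.

### A.3. Calibration

Theorem 4 adapts familiar online learning tools. The update is of exponentiated gradient type (Kivinen and Warmuth, 1997), and the multiplier $1+x+x^2/2$ comes from Catoni (2012). Population balance is a form of multiaccuracy (Hébert-Johnson, Kim, Reingold and Rothblum, 2018). Chernozhukov, Newey, Singh and Syrgkanis (2021) use related dynamics to solve an in-sample minimax problem for the representer.

## Appendix B. Notation and preliminaries

We write $\|\cdot\|_q$ for the $\ell_q$ norm of a vector and $\preceq$ for the semidefinite order. In Appendices C and D, constants are absolute. Besides textbook inequalities, we use four results.

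**(P1) Sparsification** (Cohen, Nelson and Woodruff, 2016, Section 4, extending Batson, Spielman and Srivastava, 2012). Suppose $\sum_iu_iu_i'\preceq I$ has trace $\mathsf D$. A deterministic polynomial-time algorithm finds $c_i\ge0$, of which at most $C(1+\mathsf D)$ are nonzero, such that $\|\sum_i(c_i-1)u_iu_i'\|_{op}\le1/2$.

**(P2) Weak solutions** (Ikeda and Watanabe, 1989, Chapter IV, Section 2). If $\Sigma$ is continuous with at most linear growth, then $dw(u)=\Sigma(w(u))\,dB(u)$, with $B$ a Brownian motion, has a weak solution from any fixed starting point. The solution is a square-integrable martingale on $[0,1]$.

**(P3) Rosenthal's inequality** (Pinelis, 1994, Theorem 4.1). For i.i.d. centered $\xi_i$ and $q\ge2$,
$$\Big\|\sum_{i=1}^n\xi_i\Big\|_{P,q}\le C\big(\sqrt{qn}\,\|\xi_1\|_{P,2}+qn^{1/q}\|\xi_1\|_{P,q}\big).$$

**(P4) The Vapnik–Chervonenkis inequality** (Boucheron, Bousquet and Lugosi, 2005, Section 3). Over a class of sets of VC dimension $v$, empirical and true probabilities differ uniformly by at most $C\sqrt{(v+x)/n}$, with probability at least $1-e^{-x}$.

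## Appendix C. Proofs for Section 2

### C.1. Details for Example 1

The displayed vector satisfies $\|t_0+\delta\|_1=\|t_0\|_1$ and $b'\delta=\nu\sum_jU_j$. Hence $\|G\delta\|_\infty=\nu\varphi/2\le\nu$ and $\|\delta\|_G^2=k\nu^2$, which gives the lower bound.

For any $\delta\in S(t_0,\nu)$, write $\delta_{j\pm}=x_j\pm y_j$, and let $\delta^\circ$ collect the other coordinates. Then
$$\|\delta\|_G^2=\|x\|_2^2+\varphi^2\|y\|_2^2+\|\delta^\circ\|_2^2.$$
Since $(G\delta)_{j\pm}=(x_j\pm\varphi^2y_j)/2$, we have $|x_j|\le2\nu$. Also $\|\delta^\circ\|_\infty\le\nu$. The $j$th pair contributes to $\|t_0+\delta\|_1$ the amount
$$2\max(|k^{-1/2}+x_j|,|y_j|)\ge2k^{-1/2}-4\nu+2(|y_j|-k^{-1/2})_+.$$
Thus $2\sum_j(|y_j|-k^{-1/2})_++\|\delta^\circ\|_1\le4k\nu$. It follows that $\|y\|_2\le1+2k\nu\le3$ and $\|\delta^\circ\|_2^2\le4k\nu^2$. Therefore $\|\delta\|_G^2\le(4+9+4)k\nu^2$. ∎

## Appendix D. Proofs for Section 3

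### D.1. Points near a region

**Lemma 2.** *Suppose $\max_jG_{jj}\le2$, and let $R=R(G,t_\circ,\tau,\nu)$. For every $t\in\mathbb R^p$,*
$$\|t-t_\circ\|_G\le\big(1+\sqrt{s(R)}\big)\big\{\nu+\|G(t-t_\circ)\|_\infty+2(\|t\|_1-\tau)_+\big\}.$$

*Proof.* Let $e=(\|t\|_1-\tau)_+$, and let $\varrho$ be the expression in braces. Shrink $t$ toward zero to obtain $t^\flat$ with $\|t^\flat\|_1\le\tau$ and $\|t-t^\flat\|_1=e$. All entries of $G$ are at most 2 in absolute value, so $\|t-t^\flat\|_G\le2e\le\varrho$ and $\|G(t^\flat-t_\circ)\|_\infty\le\varrho$.

By convexity of the $\ell_1$ ball, $t_\circ+(\nu/\varrho)(t^\flat-t_\circ)\in R$. Hence $\|t^\flat-t_\circ\|_G\le\sqrt{s(R)}\,\varrho$, and the triangle inequality gives the claim. ∎

### D.2. Proof of Theorem 1

**Step 1: The saddle point.** The set $\mathcal R$ is nonempty, compact and convex. So is
$$\mathcal Q=\big\{Q\succ0:\tfrac12\operatorname{tr}Q^2-\log\det Q\le\max_{w\in\mathcal R}F(I,w)\big\}.$$
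It contains $I$, and outside it $F(Q,w)>F(I,w)$ for all $w\in\mathcal R$. The function $F$ is continuous, convex in $Q$ and affine in $w$. The minimax theorem gives a saddle point $(Q,\bar w)$ on $\mathcal Q\times\mathcal R$, and this $Q$ minimizes $F(\cdot,\bar w)$ over all positive definite matrices.

Since $z_i\ne0$, the function $F$ is differentiable in $Q$. Let
$$A=I+\sum_i\omega_iz_iz_i'.$$
The first-order condition is $(QA+AQ)/2=Q^{-1}$, or equivalently $Q(A-Q^{-2})+(A-Q^{-2})Q=0$. In an eigenbasis of $Q$ this forces $A=Q^{-2}$. Consequently $a_i^2=z_i'A^{-1}z_i$ and
$$\sum_i\omega_iQz_iz_i'Q=I-Q^2\preceq I.\tag{D.1}$$
Thus (P1) applies. Taking traces and using the optimality of $\bar w$,
$$\mathsf D:=\operatorname{tr}(I-Q^2)=\sum_i\omega_ia_i^2=\frac1\epsilon\max_{w\in\mathcal R}\sum_iw_ia_i.\tag{D.2}$$
Steps 2–4 show that $\mathsf D\le C\bar s\log(2p)$. In those steps we may assume $\mathsf D>0$.

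**Step 2: A diffusion.** Keep the numbers $a_i$ fixed, and let $Z$ have columns $z_i$. For $w\in\mathbb R^{2p}$ define
$$\Omega=\Omega(w)=\operatorname{diag}\Big(\frac{(w_i)_+}{\epsilon a_i}\Big),\qquad\Sigma(w)=\epsilon\,\Omega^{1/2}\big(I+\Omega^{1/2}Z'Z\Omega^{1/2}\big)^{-1/2}.$$
The map $\Sigma$ is continuous and $\Sigma\Sigma'\preceq\epsilon^2\Omega$. By (P2), there is a square-integrable martingale $w(u)$, $0\le u\le1$, with $dw=\Sigma(w)\,dB$ and $w(0)=\bar w$.

The $i$th row of $\Sigma(w)$ vanishes when $w_i\le0$. Itô's formula applied to $\{(-w_i)_+\}^3$ shows that this quantity stays zero. Hence $w(u)\ge0$.

Put $\omega_i(u)=w_i(u)/(\epsilon a_i)$ and $A_u=I+\sum_i\omega_i(u)z_iz_i'$. The martingale property gives $\mathrm E\omega(u)=\omega$. Therefore
$$\operatorname{Cov}(w(u))=\int_0^u\mathrm E[\Sigma\Sigma'(w(v))]\,dv\preceq\epsilon^2\operatorname{diag}(\omega),$$
and so
$$\operatorname{Cov}(\omega(u))\preceq\operatorname{diag}(\omega_i/a_i^2).\tag{D.3}$$
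The identity $U(I+U'U)^{-1}U'=I-(I+UU')^{-1}$, with $U=Z\Omega^{1/2}$, gives
$$Z\,\Sigma\Sigma'(w(u))\,Z'=\epsilon^2(I-A_u^{-1})\preceq\epsilon^2I.$$
Let $\xi=Z(w(1)-\bar w)$. The Itô isometry and the exponential supermartingale yield
$$\mathrm E\|\xi\|_2^2=\epsilon^2\int_0^1\mathrm E\operatorname{tr}(I-A_u^{-1})\,du,\qquad\mathrm Ee^{y'\xi}\le e^{\epsilon^2\|y\|_2^2/2}\quad\text{for all }y.\tag{D.4}$$

**Step 3: Lower bound on the displacement.** Let $v_i=A^{-1}z_i$. By Cauchy–Schwarz,
$$a_i^2=z_i'v_i\le(z_i'A_u^{-1}z_i)^{1/2}(v_i'A_uv_i)^{1/2}.$$
Multiply by $\omega_i(u)$, sum, take expectations, and apply Cauchy–Schwarz again. Since $\sum_i\omega_i(u)z_i'A_u^{-1}z_i=\operatorname{tr}(I-A_u^{-1})$, we obtain
$$\mathsf D^2\le\mathrm E\operatorname{tr}(I-A_u^{-1})\cdot\mathrm E\sum_i\omega_i(u)\,v_i'A_uv_i.\tag{D.5}$$

Define $H_{ik}=(z_i'A^{-1}z_k)^2$. By the Schur product theorem $H\succeq0$, and $H_{ii}=a_i^4$. We have
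$$\sum_i\omega_i(u)\,v_i'A_uv_i=\sum_i\omega_i(u)\|v_i\|_2^2+\omega(u)'H\omega(u).$$
The mean of this quadratic is its value at $\omega$ plus $\operatorname{tr}\{H\operatorname{Cov}(\omega(u))\}$. Its value at $\omega$ is $\sum_i\omega_iv_i'Av_i=\mathsf D$. By (D.3), the trace is at most $\sum_ia_i^4\,\omega_i/a_i^2=\mathsf D$.

The last factor in (D.5) is thus at most $2\mathsf D$, so $\mathrm E\operatorname{tr}(I-A_u^{-1})\ge\mathsf D/2$ for all $u\le1$. By (D.4),
$$\mathrm E\|\xi\|_2^2\ge\epsilon^2\mathsf D/2.\tag{D.6}$$

**Step 4: Upper bound on the displacement.** Let $t^1=t(w(1))$ and $\bar t=t(\bar w)\in R$. Define
$$\zeta=\max\Big\{\|G(t^1-\bar t)\|_\infty,\ \Big|\sum_i(w_i(1)-\bar w_i)\Big|\Big\}.$$
This is the maximum of $|y'\xi|$ over the $p+1$ vectors $y=(x_j',0)'$ and $y=(0',1)'$, each with $\|y\|_2^2\le2$. The sub-Gaussian bound in (D.4) gives
$$\mathrm E\zeta^2\le C\epsilon^2\log(2p)=C\nu^2.$$

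Because $w(1)\ge0$, we have $\|t^1\|_1\le\sum_iw_i(1)\le\tau+\zeta$. Also $\|G(t^1-t_\circ)\|_\infty\le\nu+\zeta$. By Lemma 2,
$$\|\xi\|_2\le\|t^1-t_\circ\|_G+\|\bar t-t_\circ\|_G+\zeta\le\big(1+\sqrt{s(R)}\big)(3\nu+4\zeta).$$
Hence $\mathrm E\|\xi\|_2^2\le C\bar s\nu^2$. Comparing with (D.6),
$$\mathsf D\le C\bar s\log(2p).\tag{D.7}$$

**Step 5: Selection.** Let $c_i$ be the weights from (P1). Then $|J|\le C(1+\mathsf D)$, and (D.7) gives the first claim.

Put $\tilde A=I+\sum_ic_i\omega_iz_iz_i'$. By (D.1) and (P1), $Q\tilde AQ\succeq I/2$, so $\tilde A^{-1}\preceq2Q^2$. Let $\Pi$ be the orthogonal projection on the kernel of $\tilde A-I$. Then $\Pi\preceq\tilde A^{-1}$, and so $\|\Pi z_i\|_2\le\sqrt2\,a_i$.

Each $z_i$ therefore lies within $\sqrt2\,a_i$ of the span of the selected vectors. Dropping the last coordinate gives $d_j(J)\le\sqrt2\min(a_j,a_{p+j})$. For $t\in R$, the vector $w$ formed from the positive and negative parts of $t$ belongs to $\mathcal R$. By (D.2) and (D.7),
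$$\sum_j|t_j|\,d_j(J)\le\sqrt2\sum_iw_ia_i\le\sqrt2\,\epsilon\mathsf D\le C\bar s\nu\sqrt{\log(2p)}.\qquad∎$$

### D.3. Proof of Corollary 1

Apply Theorem 1 to $R=t_0+S(t_0,\nu)$. Let $\Pi_J$ be the $L^2(P)$ projection on the span of $(b_j)_{j\in J}$. Put $b_j^\perp=b_j-\Pi_Jb_j$, so that $\|b_j^\perp\|=d_j(J)$.

For (i) we use Maurey's sampling argument. Let $\Lambda=\sum_j|t_{0j}|d_j(J)$. If $\Lambda=0$, take $b't^*=\Pi_Jb't_0$. Otherwise $b't_0-\Pi_Jb't_0$ is a convex combination of the functions $\pm\Lambda b_j^\perp/d_j(J)$. The average of $k$ independent draws from this combination has mean squared error at most $\Lambda^2/k$.

Take $k=\lceil\Lambda^2/(\bar s\nu^2)\rceil\le C\bar s\log(2p)$, and choose a realization with squared error at most $\bar s\nu^2$. Adding back $\Pi_Jb't_0$ gives a combination of at most $|J|+k$ terms.

For (ii), take an orthonormal basis of the range of $\Pi_J$ together with the nonzero $b_j^\perp$, normalized. There are at most $p$ such functions. Write
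$$b'\delta=\Pi_Jb'\delta+\sum_j\delta_jb_j^\perp.$$
The coefficients of the first part have $\ell_1$ norm at most $\sqrt{|J|}\,\|\delta\|_G\le\sqrt{|J|\bar s}\,\nu$. Those of the second have $\ell_1$ norm at most $\sum_j(|t_{0j}|+|t_{0j}+\delta_j|)d_j(J)$. Theorem 1 bounds both. ∎

### D.4. Proof of Lemma 1

Split $\mathbb R^{kd}$ into $k$ orthogonal blocks of dimension $d$. In each block take a $1/2$-net of the unit sphere with $5^d$ points, allowing repetitions. Let $x_1,\dots,x_p$ be all these points. They span $\mathbb R^{kd}$.

If $\|G\delta\|_\infty\le\nu$, the net property shows that each block of $\sum_j\delta_jx_j$ has norm at most $2\nu$. Hence $s(t_0;\nu)\le4k$ for every $t_0$ and $\nu$.

Choose $y$ outside the finitely many proper subspaces spanned by subsets of the $x_j$. Let $c_0>0$ be its distance from their union, and let $t_0$ be a minimal $\ell_1$-norm representation of $y$. If $|J|<kd=k\log_5(p/k)$, the distance from $y$ to $\operatorname{span}\{x_j:j\in J\}$ is at least $c_0$. By the triangle inequality it is at most $\sum_j|t_{0j}|d_j(J)$. ∎

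## Appendix E. Proofs for Section 4

The proofs of Theorems 3 and 4 do not use Theorem 2. Since $\ell\ge1$, the condition $\bar s\ell^{3/2}\le c\sqrt n$ implies $\eta\le c$. For small $c$ it therefore implies $\lambda\le1$ and $16\bar s\lambda^2\le1$.

### E.1. Proof of Theorem 2

In (ii) we may assume $\Delta\le c$, since otherwise the bound is trivial for large $C$. As $N\ge n$, the condition $\bar s\ell^{3/2}\le c\sqrt n$ then holds in all three parts, eventually so in (iii). We condition on a realization of $I_1,I_2$ in the event of Theorem 3, at a cost of $C/n$ in probability.

**Step 1: The bias.** Let $\mathsf B=\langle\hat\gamma-\gamma_0,\hat\alpha-\alpha_0\rangle$. On the side of $t_0$, Theorems 3 and 4 give
$$\mathrm E\|\hat h-h_0\|_{\mathcal F}\le C\bar s\lambda\sqrt\ell+(16\bar s\lambda^2+2/n)/\lambda\le C\bar s\lambda\sqrt\ell.$$
Both pilots have bounded error, so on both sides $\mathrm E\|\hat h-h_0\|_{\mathcal F}^*\le C\lambda$ and $\mathrm E\|\hat h\|^2\le C$.

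The inequality $|\langle g_1,g_2\rangle|\le\|g_1\|_{\mathcal F}\|g_2\|_{\mathcal F}^*$ and Cauchy–Schwarz give $\mathrm E|\mathsf B|^{1/2}\le C(\bar s\lambda^2\sqrt\ell)^{1/2}$. By Markov's inequality,
$$\mathrm P(\sqrt N|\mathsf B|>y)\le C\sqrt{\Delta/y}\qquad\text{for all }y>0.\tag{E.1}$$

**Step 2: Concentration.** Let $\Xi=(1+\|\hat\gamma\|)(1+\|\hat\alpha\|)$, so that $\mathrm E\Xi\le C$. Given the training blocks, the variables $\hat\psi(W_i)$, $i\in I_4$, are i.i.d. Their mean is $\theta_0-\mathsf B$ by (2.1), and $\|\hat\psi\|_{P,4}\le C\Xi$ by M and Hölder's inequality. Hence $\mathrm E\sqrt N|\hat\theta-\theta_0+\mathsf B|\le C$. Markov's inequality and (E.1) with $y=x\Delta$ prove (i).

**Step 3: Gaussian approximation.** Let $\sigma_*^2$ be the variance of $\hat\psi$ given the training blocks. Conditioning on $X$ and using V gives $\sigma_*^2\ge\|\hat\alpha\|^2/\kappa$. For the index $j$ in V,
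$$\|\hat\alpha\|\ge|\langle b_j,\hat\alpha\rangle|\ge1/\kappa-2\|\hat\alpha-\alpha_0\|_{\mathcal F}^*.$$
Thus, outside a training event of probability $C\lambda+C\Delta^{1/3}$, we have $\sigma_*^2\ge1/(4\kappa^3)$ and $\sqrt N|\mathsf B|\le\Delta^{1/3}$. Fix such training data.

By the Berry–Esseen theorem, the Kolmogorov distance between the law of $\sqrt N(\hat\theta-\theta_0+\mathsf B)/\sigma_*$ and $\Phi$ is at most
$$\min(1,C\Xi^3N^{-1/2})\le C\Xi N^{-1/6}.$$
The fourth-moment bound shows that $|\hat\sigma^2/\sigma_*^2-1|$ has conditional mean at most $C\Xi^2N^{-1/2}$. The conditional probability that $|\hat\sigma/\sigma_*-1|>N^{-1/6}$ is therefore at most
$$\min(1,C\Xi^2N^{-1/3})\le C\Xi N^{-1/6}.$$

Now use $\sup_z|\Phi(z(1+u)+v)-\Phi(z)|\le C(|u|+|v|)$ for $|u|\le1/2$, and average over the training data. The total error is at most $C(N^{-1/6}+\Delta^{1/3}+\lambda+1/n)$. Since $N^{-1/2}$, $\eta$ and $1/n$ are all at most $\Delta$, this proves (ii).

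**Step 4: Asymptotic linearity.** In (iii), both pilots are consistent. By Theorem 4, so are $\hat\gamma$ and $\hat\alpha$. Let $\psi_0=m(W,\gamma_0)+\alpha_0(Y-\gamma_0)$. Condition M gives
$$\|\hat\psi-\psi_0\|\le C\Xi\,(\|\hat\gamma-\gamma_0\|+\|\hat\alpha-\alpha_0\|)=o_P(1).$$
By the conditional Chebyshev inequality, the centered average of $\hat\psi-\psi_0$ over $I_4$ is $o_P(N^{-1/2})$. Its conditional mean $-\mathsf B$ is $o_P(N^{-1/2})$ by (E.1). ∎

### E.2. Proof of Theorem 3

**Step 1: Three events.** Suppose $\|\xi\|_{P,q}\le C_1q^{2\chi}$ for all $q\ge2$. Apply (P3) with $q=4\ell$, and use $\ell^{1+4\chi}\le n$ and Markov's inequality. For a block $I$ of size $n$,
$$\mathrm P\big(|(\mathbb E_I-\mathrm E)\xi|>C_2\eta\big)\le(2pn)^{-4},\tag{E.2}$$
where $C_2$ depends only on $(C_1,\chi)$. By M and Hölder's inequality, this applies to $\mu(W,b_j)-h_0b_j$ and to products of two elements of $\Gamma_b$ of norm at most 1. In both cases $C_1$ depends only on $(\kappa,\chi)$. Take $K_0\ge C_2$.

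Let $S=S(t_0,4\lambda)$, and let $(f_l)$ be the non-random functions that Corollary 1(ii) provides for $S$. With probability at least $1-C/n$, the following hold.

(a) $\|\hat Gt_0-\mathbb E_{I_1}\mu(W,b)\|_\infty\le\lambda$, and $|(\mathbb E_{I_1}-\mathrm E)fg|\le C_2\eta$ for all $f,g\in\{b_j\}\cup\{f_l\}$. In particular $\max_j\hat G_{jj}\le2$.

(b) $\|g\|/2\le\|g\|_{I_2}\le2\|g\|$ for every recorded function, every $b_j$, and both functions $b'\tilde t$.

(c) $\|g\|\le C\|g\|_{I_1}$ for every combination $g$ of at most $c_3n/\ell$ dictionary terms, where $c_3>0$ depends only on $(\kappa,\chi)$.

Event (a) follows from (E.2) and a union bound. So does (b), conditionally on $I_1$.

For (c), M and the Paley–Zygmund inequality give $\mathrm P(|g|\ge\|g\|/2)\ge2\varrho$ for all $g\in\Gamma_b$, with $\varrho=\varrho(\kappa,\chi)>0$. For $t$ supported on a fixed set of size $k$ and $u\ge0$, the sets $\{|b't|\ge u\}$ are unions of two half-spaces, so they have VC dimension at most $Ck$. Apply (P4) with $x=k\ell$ and take a union over at most $p^k$ supports. With probability at least $1-1/n$, all deviations are at most $C\sqrt{k\ell/n}$. For $k=p\wedge\lfloor c_3n/\ell\rfloor$ and small $c_3$, this is at most $\varrho$. Hence $\|g\|_{I_1}^2\ge\varrho\|g\|^2/4$.

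We work on these three events from now on.

**Step 2: From the population to the sample.** Let $\Lambda=C\bar s\lambda\sqrt\ell$ bound the coefficients in Corollary 1(ii). By (a) and $\bar s\ell^{3/2}\le c\sqrt n$, every $\delta\in S$ obeys
$$\|(\hat G-G)\delta\|_\infty\le C_2\eta\Lambda\le\lambda,\qquad|\delta'(\hat G-G)\delta|\le C_2\eta\Lambda^2\le\bar s\lambda^2.\tag{E.3}$$

Let $R^0=R(\hat G,t_0,\|t_0\|_1,2\lambda)$. We claim that $R^0\subset t_0+S$. Otherwise some $t_0+\delta\in R^0$ has $\|G\delta\|_\infty>4\lambda$. Shrink $\delta$ until $\|G\delta\|_\infty=4\lambda$. By convexity the new $\delta$ lies in $S$, and it still has $\|\hat G\delta\|_\infty\le2\lambda$. Then (E.3) gives $4\lambda\le3\lambda$, a contradiction.

The inclusion and the second bound in (E.3) give
$$s(R^0)\le(16s+\bar s)/4\le5\bar s.\tag{E.4}$$
By (a), $t_0$ is feasible for the GDS, so $\tilde t\in R^0$. Therefore $\|\tilde t-t_0\|_G^2\le16s\lambda^2\le1$. By (b), $\|b'\tilde t\|_{I_2}\le2(\kappa2^\chi+1)$, which is at most $K$ if $K_0$ is large enough. This proves (i). Part (ii) follows from (b) and Definition 3.

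**Step 3: One region in the grid is good.** Let $k$ be the least index with $\|\tilde t\|_1+2^k\lambda\ge\|t_0\|_1$. It exists because $2^{2n}\lambda\ge2^n$. Both $\tilde t$ and $t_0$ belong to $R_k$.

For $t\in R_k$, let $t^\flat=(t+\tilde t)/2$. By the minimality of $k$, or by $\|\tilde t\|_1\le\|t_0\|_1$ if $k=0$,
$$\|t^\flat\|_1\le\|\tilde t\|_1+2^{k-1}\lambda\le\|t_0\|_1+\lambda.$$
Also $\|\hat G(t^\flat-t_0)\|_\infty\le3\lambda$. Lemma 2, applied to $R^0$, and (E.4) give $\|t^\flat-t_0\|_{\hat G}\le C\sqrt{\bar s}\,\lambda$. The same bound holds for $\|\tilde t-t_0\|_{\hat G}$. Since $t-\tilde t=2(t^\flat-\tilde t)$, we conclude that $s(R_k)\le C\bar s$.

Write $\hat d_j$ for the distance $d_j(J_k)$ computed from $\hat G$. Theorem 1 gives
$$|J_k|\le C\bar s\ell,\qquad\sum_j(|\tilde t_j|+|t_{0j}|)\,\hat d_j\le C\bar s\lambda\sqrt\ell.\tag{E.5}$$

**Step 4: The new dictionary.** Let $\phi_l$ and $g_j$ be the basis functions and residuals recorded for $J_k$. Then $\|\phi_l\|_{I_1}=1$ and $\|g_j\|_{I_1}=\hat d_j$. Each involves at most $|J_k|+1\le C\bar s\ell$ terms. This is at most $c_3n/\ell$ for small $c$, because $\bar s\ell^2\le c\sqrt{n\ell}\le cn$. By (b) and (c), each such function $g$ obeys
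$$\|g\|_{\mathcal F}\le\|g\|_{I_2}\le2\|g\|\le C\|g\|_{I_1}.$$

For $\delta=\tilde t-t_0$ we have the identity of functions
$$b'\delta=\sum_l\mathbb E_{I_1}[\phi_l\,b'\delta]\,\phi_l+\sum_j\delta_jg_j.$$
Cauchy–Schwarz, Bessel's inequality and (E.5) now give
$$\|b'\delta\|_{\mathcal F}\le C\sqrt{|J_k|}\,\|\delta\|_{\hat G}+C\sum_j|\delta_j|\,\hat d_j\le C\bar s\lambda\sqrt\ell.\qquad∎$$

### E.3. Proof of Theorem 4

Let $\mathrm E_i$ denote expectation given the first $i-1$ observations of $I_3$. All weights are positive. Put
$$r_i=\|h_i-h_0\|,\qquad\pi_i=\sum_fw_i(f)/T_i\le1.$$
Since $r_i\le r+2/\lambda$, the expectations below are finite.

By M, the second moment of $\mu(W_i,f)-h_i(X_i)f(X_i)$ under $\mathrm E_i$ is at most $C_4(1+r_i^2)$, where $C_4$ depends only on $(\kappa,\chi)$. Take $K_0\ge4(C_4+1)$. Using $\lambda\le1$,
$$\mathrm E_ix_i(f)=\eta\{\langle f,h_0-h_i\rangle-\lambda\},\qquad\tfrac12\mathrm E_ix_i(f)^2\le\tfrac14\eta\lambda(1+r_i^2).\tag{E.6}$$

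**Step 1: The total weight.** By $\log y\le y-1$, (E.6) and the definition of $h_i$,
$$\mathrm E_i\log\frac{T_{i+1}}{T_i}\le\eta\lambda\Big\{\langle h_i-\tilde h,h_0-h_i\rangle-\pi_i+\frac{\pi_i(1+r_i^2)}4\Big\}.$$
The inner product equals $(r^2-r_i^2-\|h_i-\tilde h\|^2)/2$. The right side is therefore at most $\eta\lambda(2r^2-r_i^2-3\pi_i)/4$.

Sum over $i$, using $n\eta\lambda=K\ell$ and $\log T_1\le1/n$. With bars denoting averages over $i$,
$$\mathrm E\log T_{n+1}+\frac{K\ell}4\,\mathrm E\big(\overline{r^2}+3\bar\pi\big)\le\frac{K\ell}2r^2+\frac1n.\tag{E.7}$$
All terms on the left are nonnegative, and $K\ell\ge1$. Since $\|\hat h-h_0\|^2\le\overline{r^2}$ and $\|\hat h-\tilde h\|_{\mathcal F}\le\bar\pi/\lambda$, the first two claims follow.

**Step 2: Balance.** For every real $x$,
$$(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4\ge1.$$
Together with $1+y\le e^y$, this shows that each factor of
$$U_f=\prod_{i=1}^n\frac{\exp\{\mathrm E_ix_i(f)-\mathrm E_ix_i(f)^2/2\}}{1+x_i(f)+x_i(f)^2/2}$$
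has conditional mean at most 1. Hence $\mathrm EU_f\le1$, and Jensen's inequality gives $\mathrm E\log\sum_fU_f\le\log|\mathcal F|$.

The product of the denominators is $n|\mathcal F|w_{n+1}(f)\le n|\mathcal F|T_{n+1}$. Taking logarithms and using (E.6), we find that for every $f\in\mathcal F$,
$$n\eta\{\langle f,h_0-\hat h\rangle-\lambda\}\le\frac{K\ell}4\big(1+\overline{r^2}\big)+\log(n|\mathcal F|)+\log T_{n+1}+\log\sum_{g\in\mathcal F}U_g.$$

Maximize over $f$, using $\mathcal F=-\mathcal F$, and take expectations. By (E.7) and $\log(n|\mathcal F|^2)\le C\ell$, the right side has mean at most $CK\ell(1+r^2)$. Dividing by $n\eta=K\ell/\lambda$ proves the third claim. ∎
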